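# The Critical Margin for Chained Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can learn a single vote of base classifiers whenever the vote has a positive margin. We show that this fails for the chains of votes introduced by Shelton, Huie and Kan. We consider all learners that reach each stage's $N$ base classifiers only through an exact weighted base learner. Every chain has a critical margin $\theta^*=1-2/K$, where $K$ is an explicit count of sequences of exits. For $s$ rules, $K$ is $s+1$ for early rejection, the Fibonacci number $F_{s+2}$ for alternating rejection and acceptance, and $2^s$ for arbitrary costs.

At or below $\theta^*$, there are noise-free problems on which $o(N)$ calls do asymptotically no better than guessing, whatever the sample size. Above $\theta^*$, we give an algorithm that reaches cost $\varepsilon$ on noise-free problems with about $K/\gamma^2$ calls and $K\ln N/(\gamma^2\varepsilon)$ examples, where $\gamma=(\theta-\theta^*)/(1-\theta^*)$. For large $N$ and small $\varepsilon$, both counts are optimal up to factors polynomial in $s$ and logarithmic in $1/\varepsilon$, the second among learners making at most $\sqrt N$ calls. For such learners, two-sided early decisions require exponentially many examples in $s$, even at margin one.

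## 1 Margins in a Pipeline

Chained boosting [1] trains one weighted vote for each stage of a pipeline, and a unit leaves at the first stage that votes to stop. The main theorem of [1] bounds the risk of such a chain by its training loss at margin $\theta$, plus a term quadratic in the number of stages. It leaves open whether boosting can find a good chain when one with a small margin loss exists.

For one stage the answer is classical. A positive margin guarantees a useful base classifier under every weighting of the data [2]. A chain is different, because the training data do not say which stage should stop a unit.

Consider a face detector with two stages and three voters per stage. On a face, one random voter at each stage says "reject." On a non-face, two random voters at one random stage say "reject," and nobody else does. A majority vote at each stage gives a perfect detector with margin $1/3$. Yet each voter says "reject" with probability $1/3$ on faces and non-faces alike.

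We show that $1/3$ is exactly where boosting breaks down for this detector, and we find the corresponding margin for every chain. Above that margin we determine the cost of boosting, up to the factors stated in the abstract. The results also address the closing proposal of [1], to allow early acceptance as well as early rejection. With a separate vote for each, the extension is possible, but its worst-case cost is exponential in the length of the chain.

### 1.1 Problem Formulation

A chain has $s$ rules and $s+1$ exits. A unit has measurements $x=(x_1,\dots,x_s)$ and costs $c\in[0,1]^{s+1}$. Rule $i$ sees $x_i$. The unit pays $c_i$ if rule $i$ is the first to stop it, and $c_{s+1}$ if no rule does.

To cover several applications at once, we give each exit a *verdict* $\chi(i)$ and require $c_i=c_j$ whenever $\chi(i)=\chi(j)$. Distinct verdicts allow the arbitrary costs of [1], while a detector has only two verdicts. Let $V$ be the number of verdicts. We assume $\chi(s)\ne\chi(s+1)$, since otherwise the last rule has no effect.

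Stage $i$ has a class $\mathcal H_i$ of at most $N$ base classifiers, closed under negation. They take values $\pm1$, with $+1$ meaning stop. A chain of votes is a tuple $g$ with $g_i\in\operatorname{conv}\mathcal H_i$, and we set $g_{s+1}=1$. For $0<\theta\le1$, the margin loss of [1] is

$$\phi_\theta(g;x,c)=\sum_{i=1}^{s+1}c_iB_i,\qquad B_i=\min\{b_\theta(g_i),b_\theta(-g_{i-1}),\dots,b_\theta(-g_1)\},$$

where $b_\theta(z)=\max(\min(1,1+z/\theta),0)$. It vanishes when every exit $i$ with $c_i>0$ satisfies

$$g_i\le-\theta\quad\text{or}\quad g_j\ge\theta\ \text{ for some }j<i. \tag{1}$$

Let $\phi^*_\theta=\min_gE[\phi_\theta]$. A problem *has margin* $\theta$ if $\phi_\theta^*=0$; these are our noise-free problems. By the bound of [1], a learner that searches all chains reaches cost $\varepsilon$ on them with $O(s^4\ln N/(\theta^2\varepsilon^2))$ examples, at any constant confidence.

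Our results depend on the following count:

$$J_i=\{j<i:\chi(j)\ne\chi(i)\},\qquad K_i=1+\sum_{j\in J_i}K_j,\qquad K=K_{s+1}. \tag{2}$$

Thus $K_i$ counts the increasing sequences of exits that end at $i$ and change verdict at every step. Each $i\le s$ lies in $J_{s+1}$ or in $J_s$, and $s\in J_{s+1}$. Hence $K_i\le K-1$ for $i\le s$, and $K\ge s+1$. Finally, define

$$\theta^*=1-\frac2K,\qquad \gamma=\max\left\{0,\frac{\theta-\theta^*}{1-\theta^*}\right\}.$$

For one stage, $\theta^*=0$ and $\gamma=\theta$. For two or more stages, $\theta^*\ge1/3$.

## 2 Boosting Solution

In this section we assume $\theta>\theta^*$ and write $\nu=(1-\theta)/2=(1-\gamma)/K$.

### 2.1 Linear Constraints

Condition (1) is not convex, so we replace it by a linear consequence. Let $t_i=(1+g_i(x_i))/2$ be the share of stage $i$'s vote that favors stopping, and let

$$\ell_i(g;x)=t_i-\sum_{j\in J_i}t_j .$$

**Lemma 1.** *For every chain of votes and every unit,*
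$$\sum_{i=1}^{s+1}c_i(\ell_i(g;x)-\nu)_+\le(s+1)\,\phi_\theta(g;x,c).$$

*Proof.* Fix $i$, and let $\beta$ be the largest $B_{i'}$ with $\chi(i')=\chi(i)$. Since $c_i\beta\le\phi_\theta$, it suffices to show $\ell_i\le\nu+\beta$. This is clear if $\beta=1$.

Otherwise, every exit with verdict $\chi(i)$ satisfies (1) with $\theta'=\theta(1-\beta)>0$ in place of $\theta$. If $g_i\le-\theta'$, then $\ell_i\le(1-\theta')/2$. If not, take the first $j<i$ with $g_j\ge\theta'$. Exit $j$ violates (1) at margin $\theta'$, so its verdict differs from $\chi(i)$. Thus $j\in J_i$, and again $\ell_i\le1-t_j\le(1-\theta')/2$. In both cases $\ell_i\le\nu+\theta\beta/2$. $\square$

### 2.2 Algorithm

Like [1], we keep a weight $w_i^k$ for each example $k$ and exit $i$. In each round we choose $h=(h_1,\dots,h_s)$, with $h_j\in\mathcal H_j$, to minimize $\sum_{k,i}w_i^k\ell_i(h;x^k)$. This problem separates by stage: $h_j$ must maximize

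$$\sum_kz_j^kh_j(x_j^k),\qquad z_j^k=\Big[\sum_{i:\,j\in J_i}w_i^k\Big]-w_j^k. \tag{3}$$

For distinct verdicts, this is the formula for the targets in [1]. Our weight update and final thresholds are different. For $T$ rounds, set

$$\eta=\frac{\gamma}{6s^2},\qquad\lambda=1-\eta s,\qquad\Gamma=\frac{\eta\gamma T}{4K},\qquad\tau_i=\lambda^{2(s+1-i)}\frac{K_i}{K}\,T .$$

> 1. Set $u_i^k=e^{-\Gamma}$ for all $i$ and $k$.
> 2. Repeat $T$ times:
>    - Set $w_i^k=c_i^ku_i^k/(1+u_i^k)$.
>    - For each stage $j$, obtain $h_j$ by maximizing (3).
>    - Multiply each $u_i^k$ by $(1+\eta\ell_i(h;x^k))/(1+\eta\nu)$.
> 3. Let $Q_i(x_i)$ be the number of rounds whose stage-$i$ classifier says stop. Rule $i$ stops when $Q_i(x_i)\ge\tau_i$.

Figure 1: Boosting above the critical margin.

## 3 Performance Bounds

We first specify the learners to which the lower bounds apply.

**Definition 2.** *The* base learner *for stage $i$ takes finitely many points $x^k$ with real targets $z^k$. It returns an $h\in\mathcal H_i$ maximizing $\sum_kz^kh(x^k)$, breaking ties by a fixed order. A* problem *consists of a distribution of units, the classes, and their base learners.*

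*An* $(n,q)$-booster, *with $q\ge1$, receives $n$ independent examples and makes at most $q$ adaptive calls to the base learners. It has no other access to the classes. The budgets $n$ and $q$ may not depend on the size of the domain.*

A booster may randomize, use unlimited computation, query points outside the sample, and evaluate returned classifiers everywhere. It may output any map from $x$ to an exit. Its *expected cost* averages over the sample, its own randomness and a fresh unit.

**Theorem 3.** *Let $\theta>\theta^*$ and $0<\varepsilon<1$. Run Figure 1 with*

$$T=\left\lceil\frac{24s^2K}{\gamma^2}\ln\frac{4(s+1)}\varepsilon\right\rceil,\qquad n\ge\frac{16(sT\ln N+1)}{\varepsilon}.$$

*It makes $sT$ calls, and on every problem its expected cost is at most*

$$\frac{8(s+1)K}{\gamma}\,\phi^*_\theta+\varepsilon .$$

*Proof.* Let $g$ attain $\phi_\theta^*$, and let $\hat\phi$ be its average margin loss on the sample. We track the potential $\Phi=\sum_{k,i}c_i^k\ln(1+u_i^k)$, which starts at no more than $n(s+1)e^{-\Gamma}$. By concavity of the logarithm, one round increases it by at most

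$$\frac{\eta}{1+\eta\nu}\sum_{k,i}w_i^k(\ell_i(h;x^k)-\nu)\le\eta\sum_{k,i}c_i^k(\ell_i(g;x^k)-\nu)_+\le\eta n(s+1)\hat\phi .$$

The first inequality holds because $h$ minimizes an affine function, so it does at least as well as $g$, and because $0\le w_i^k\le c_i^k$. The second is Lemma 1.

Next we show that $u_i^k$ ends up large at the exit that example $k$ takes. In a single round, $\ell_i=b-S$ with $b\in\{0,1\}$ and $S\in\{0,\dots,s\}$, and

$$\ln(1+\eta\ell_i)\ge\eta(\lambda b-S/\lambda).$$

For $\ell_i=1$ this follows from $\ln(1+\eta)\ge\eta(1-\eta)$. For $\ell_i\le0$ it follows from $\ln(1+y)\ge y/(1+y)$.

Suppose example $k$ leaves at exit $i$. Then $Q_i\ge\tau_i$ and $Q_j<\tau_j$ for $j<i$, where $Q_{s+1}=T=\tau_{s+1}$. By (2),

$$\lambda Q_i-\frac1\lambda\sum_{j\in J_i}Q_j\ge\lambda^{2(s+1-i)+1}\frac TK\Big(K_i-\sum_{j\in J_i}K_j\Big)\ge\lambda^{2s+1}\frac TK\ge\Big(1-\frac\gamma2\Big)\frac TK .$$

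Since $\nu=(1-\gamma)/K$, the final value of $u_i^k$ satisfies

$$\ln u_i^k\ge-\Gamma+\frac{\eta T}{K}\Big(1-\frac\gamma2\Big)-\eta\nu T=\Gamma .$$

The final potential is therefore at least $n\Gamma\hat L$, where $\hat L$ is the average training cost. This gives

$$\hat L\le(s+1)\Big(\frac{4K}\gamma\hat\phi+\frac{e^{-\Gamma}}\Gamma\Big)\le\frac{4(s+1)K}\gamma\hat\phi+\frac\varepsilon4 .$$

There are at most $N^{sT}$ possible outputs. For a fixed one with true cost $L$, the multiplicative Chernoff bound gives $\Pr(L-2\hat L>y)\le e^{-ny/8}$ for $y>0$. A union bound and integration over $y$ show that the actual output satisfies

$$E[L-2\hat L]\le8(sT\ln N+1)/n\le\varepsilon/2.$$

Since $E\hat\phi=\phi^*_\theta$, the theorem follows. $\square$

Our main result shows how little of Theorem 3 can be improved.

**Theorem 4.**

*(a) Let $0<\theta\le\theta^*$ and $N\ge4K$. For every $(n,q)$-booster there is a problem with margin $\theta$ on which its expected cost is at least*

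$$\frac1V-\frac{5sKq}{N}.$$

*On this problem, guessing a uniformly random verdict costs $1/V$.*

*(b) Let $\theta^*<\theta\le1$, $0<\varepsilon\le1/(4V)$ and $N\ge(4VsK/\gamma)^8$. Suppose an $(n,q)$-booster has expected cost at most $\varepsilon$ on every problem with margin $\theta$. Then*

$$q\ge\frac{K}{64V^2\gamma^2},\qquad\text{and if }q\le\sqrt N\text{ then}\quad n\ge\frac{K\ln N}{512V\gamma^2\varepsilon}.$$

Thus the number of calls can be made independent of $N$ exactly when $\theta>\theta^*$. At $\theta^*$ itself, it must be linear in $N$.

For $s\ge2$, the coefficient of $\phi_\theta^*$ in Theorem 3 is also optimal up to factors polynomial in $s$, among boosters making $o(N)$ calls and for $\varepsilon\le1/(4V)$. Indeed, apply (a) at margin $\theta^*$. For $\theta>\theta^*$, the resulting problem has $\phi^*_\theta\le(s+1)(1-\theta^*/\theta)\le6(s+1)\gamma/K$, while the booster pays $1/V-o(1)$.

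We prove Theorem 4 in three steps.

### 3.1 Votes That Reveal Little

We construct a perfect chain with $m$ equally weighted voters per stage, each nearly independent of the costs.

- If $\gamma=0$, set $\tilde\gamma=0$ and $m=K$.
- If $\gamma>0$, set $\tilde\gamma=1/\lfloor1/\gamma\rfloor$ and $m=K/\tilde\gamma$. Then $\gamma\le\tilde\gamma\le2\gamma$ and $m\le K/\gamma$.

Let $\tilde\nu=(1-\tilde\gamma)/K$. In both cases $m\tilde\nu$ is an integer and $1-2\tilde\nu\ge\theta$.

To generate a unit, draw its *type* $a$ uniformly from the verdicts. Set $c_i=1$ if $\chi(i)=a$, and $c_i=0$ otherwise. Go through the stages $j$ with $\chi(j)\ne a$ in order, and give each a block of $K_j$ consecutive residues modulo $K-1$. Each block starts where the previous one ended. Draw a uniform residue $U$, and set

$$t_i=\begin{cases}1-\tilde\nu&\chi(i)\ne a,\ U\text{ lies in the block of }i,\\0&\chi(i)\ne a,\ \text{otherwise},\\1&\chi(i)=a,\ U\text{ lies in the block of an earlier stage},\\\tilde\nu&\chi(i)=a,\ \text{otherwise}.\end{cases}$$

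At stage $i$, a uniformly random set of $mt_i$ voters says stop. Let $\pi_{i,a}$ be the probability that a given voter at stage $i$ says stop on type $a$. Let $\bar\pi_i$ be its average over types.

**Lemma 5.** *The votes $g_i=2t_i-1$ satisfy (1) at every costly exit. Moreover, for every stage $i$,*

$$\frac1V\sum_a\frac{(\pi_{i,a}-\bar\pi_i)^2}{\bar\pi_i(1-\bar\pi_i)}\le\xi:=\frac{32\gamma^2}K. \tag{4}$$

*If $\gamma=0$, then $\pi_{i,a}=K_i/K$ for every $a$.*

*Proof.* Let $\chi(i)=a$. By (2), the earlier blocks have total length $K_i-1\le K-1$, so they cover exactly $K_i-1$ residues. If $U$ is covered, an earlier vote equals $1-2\tilde\nu\ge\theta$. This always happens when $i=s+1$. If $U$ is not covered, then $g_i=2\tilde\nu-1\le-\theta$. This proves (1).

Since no block is longer than $K-1$,

$$\pi_{i,a}=\begin{cases}(1-\tilde\nu)\dfrac{K_i}{K-1}&a\ne\chi(i),\\[2mm]\tilde\nu+(1-\tilde\nu)\dfrac{K_i-1}{K-1}&a=\chi(i).\end{cases}$$

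The two values differ by $\tilde\gamma/(K-1)$, and both equal $K_i/K$ when $\gamma=0$. The first is at least $1/K$, and the second is at most $1-1/K$.

With $\rho=1/V$, it follows that $\bar\pi_i\ge(1-\rho)/K$ and $1-\bar\pi_i\ge\rho/K$. Hence $\bar\pi_i(1-\bar\pi_i)\ge\rho(1-\rho)/(2K)$. The variance of $\pi_{i,a}$ over types is $\rho(1-\rho)\tilde\gamma^2/(K-1)^2$. The left side of (4) is therefore at most $2K\tilde\gamma^2/(K-1)^2\le8\tilde\gamma^2/K\le\xi$. $\square$

### 3.2 Hiding the Voters

We now draw a random problem on the domain $\{0,1,\dots,M\}$. Units $1,\dots,M$ are generated independently as above, and each has probability $\omega/M$. The remaining probability $1-\omega$ goes to unit $0$, whose costs are all zero. Every stage observes the unit's number. A voter is thus a table of $M$ bits.

To each stage we add $R=\lfloor N/2\rfloor-m$ decoy tables. The hypotheses of Theorem 4 give $N\ge4m$, so $R+1\ge N/4$. We use one of two kinds of decoy. Given the generated units, all decoy entries are independent.

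- A *blind* decoy at stage $i$ says stop with probability $\bar\pi_i$.
- An *informed* decoy says stop with probability $\pi_{i,a}$ on a unit of type $a$.

The two kinds coincide when $\gamma=0$. Voters and decoys all say continue on unit $0$.

The class $\mathcal H_i$ consists of the voters, the decoys and their negations. Ties are broken by listing the tables in uniformly random order, each followed by its negation. By Lemma 5, every problem drawn in this way has margin $\theta$.

Let $\mathcal E$ be the event that some call returns a voter or its negation. Outside $\mathcal E$, the run is identical to the *decoy run*, in which the voters are deleted from the lists. Since no output costs more than $\omega$,

$$E[\text{cost}]\ge E[\text{cost of the decoy run}]-\omega\Pr(\mathcal E). \tag{5}$$

These expectations include the draw of the problem, so a lower bound on them holds for at least one fixed problem.

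**Lemma 6.** *With informed decoys, $\Pr(\mathcal E)\le4smq/N$. With blind decoys, $\Pr(\mathcal E)\le sm\sqrt{4qe^{n\omega\xi}/N}$.*

*Proof.* The voters depend strongly on one another, so we treat them one at a time. For a voter $v$ at stage $i$, consider the run in which all other voters are deleted. Let $\mathcal E_v$ be the event that this run returns $\pm v$.

If $v$ is the first voter returned in the real run, then the two runs agree up to and including that call. Hence $\mathcal E\subseteq\bigcup_v\mathcal E_v$, a union of $sm$ events.

For informed decoys, condition on the types and the sample. Then $v$ and the $R$ decoys at its stage are independent and identically distributed, and their order is uniform. At most $q$ of them are returned. By symmetry, $\Pr(\mathcal E_v)\le q/(R+1)\le4q/N$.

For blind decoys, let $P$ be the joint law of the sample, $v$, the decoys, their order and the booster's randomness. Let $P_0$ be the same law with $v$ replaced by an independent blind decoy. Symmetry gives $P_0(\mathcal E_v)\le4q/N$.

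On unsampled units, the entries of $v$ have the same law under $P$ and $P_0$, because their types are averaged out. The likelihood ratio $Z=dP/dP_0$ therefore has one factor for each distinct nonzero unit in the sample. Given the sampled unit numbers, these factors are independent under $P_0$, and by (4) each has second moment at most $1+\xi$. The number of factors is at most the number of nonzero draws, which is binomial with parameters $n$ and $\omega$. Thus $E_{P_0}Z^2\le(1+\omega\xi)^n\le e^{n\omega\xi}$. Cauchy–Schwarz gives $P(\mathcal E_v)\le\sqrt{4qe^{n\omega\xi}/N}$. $\square$

### 3.3 Proof of Theorem 4

With blind decoys, the output of the decoy run is independent of the types of the unsampled units. Each such unit has expected cost $1/V$ at every exit, so

$$E[\text{cost of the decoy run}]\ge\frac\omega V\Big(1-\frac nM\Big). \tag{6}$$

**Part (a).** Take $\omega=1$ and $M>nN$. The decoys are both blind and informed, and $m=K$. Equations (5) and (6) and Lemma 6 give an expected cost of at least $1/V-1/N-4sKq/N$, which proves the bound. Each unit of positive probability has exactly one costly verdict, so guessing costs $1/V$.

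**Part (b), examples.** Write $A=4VsK/\gamma$, so that $N\ge A^8$. Use blind decoys, $\omega=4V\varepsilon$ and $M>4n$. Equations (5) and (6) give

$$\frac{\omega}{4V}=\varepsilon\ge\frac{3\omega}{4V}-\omega\Pr(\mathcal E),$$

so $\Pr(\mathcal E)\ge1/(2V)$. If $q\le\sqrt N$, Lemma 6 now yields

$$e^{n\omega\xi}\ge\frac{N}{16V^2s^2m^2q}\ge\frac{\sqrt N}{A^2}\ge N^{1/4}.$$

Substituting $\omega\xi=128V\gamma^2\varepsilon/K$ proves the bound on $n$.

**Part (b), calls.** Suppose $q<K/(64V^2\gamma^2)$. Use informed decoys and $\omega=1$. Since $q\le A^2$ and $A\ge16$, Lemma 6 gives $\Pr(\mathcal E)\le A^3/(VN)\le1/(8V)$.

Fix a sequence $\sigma$ of $q$ signed decoy indices. Let $f_\sigma$ be the booster's output when it receives these decoys as its answers, with a default output if its behavior is undefined. For an unsampled unit, let $y$ be its entries in the at most $q$ tables named by $\sigma$. Let $P_a$ be the law of $y$ given type $a$, and let $\bar P$ be its law for blind decoys.

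Both are product laws. We apply Pinsker's inequality, bound relative entropy by $\chi^2$-divergence in each coordinate, and use Cauchy–Schwarz with (4). This gives

$$\sum_a\mathrm{TV}(P_a,\bar P)\le V\sqrt{q\xi/2}=4V\gamma\sqrt{q/K}\le\frac12 .$$

Let $\mu(y)=\min_a\Pr(\text{type }a\mid y)$. Since $\min_aP_a\ge\bar P-\sum_a(\bar P-P_a)_+$,

$$E\mu(y)=\frac1V\sum_y\min_aP_a(y)\ge\frac1{2V}.$$

Condition on the sample, the booster's randomness and the named tables. Then $f_\sigma$ is fixed, and its costs on the unsampled units are independent with means at least $\mu(y)$. Before we condition on the tables, the values $\mu(y)$ are themselves independent across these units.

Two applications of Hoeffding's inequality now show that, for any $\delta>0$, the average cost of $f_\sigma$ on the unsampled units is below $1/(2V)-2\delta$ with probability at most $2e^{-2\delta^2(M-n)}$.

The decoy run outputs $f_\sigma$ for one of at most $(2sR)^q$ sequences, and this number does not depend on $M$. By a union bound, its expected cost is at least $1/(2V)-o(1)$ as $M\to\infty$. By (5), the real cost is at least $3/(8V)-o(1)$. This exceeds $\varepsilon$ for large $M$, a contradiction. $\square$

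## 4 Application

### 4.1 One-Sided and Two-Sided Detection

Consider a pipeline with $r$ physical stages, such as the three image resolutions of [1].

A one-sided detector has $s=r$ rules that reject, followed by an exit that accepts. Here $K_i=1$ for $i\le s$. A two-sided detector has a rejecting rule and then an accepting rule at each physical stage, and it rejects by default. Here $s=2r$, and (2) gives $K_i=K_{i-1}+K_{i-2}$ with $K_1=1$ and $K_2=2$. With arbitrary costs, $K_i=2^{i-1}$.

| Pipeline | $K$ | $\theta^*$ for $r=3$ | $K$ for $r=10$ |
|---|---|---|---|
| One-sided detection | $r+1$ | $1/2$ | 11 |
| Two-sided detection | $F_{2r+2}$ | $19/21$ | 17,711 |
| One rule per stage, arbitrary costs | $2^r$ | $3/4$ | 1,024 |

The first two rows charge only for wrong answers. Processing charges fall under the third row, which is a worst case over cost vectors.

At margin one, Theorem 3 trains a one-sided detector with a number of examples polynomial in $r$. For a two-sided detector, with $\varepsilon\le1/8$ and $N$ large, every booster making at most $\sqrt N$ calls needs

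$$n\ge\frac{F_{2r+2}\ln N}{1024\,\varepsilon},$$

which grows like $2.618^r$. In these problems the voters within a stage all agree, so one base classifier per rule is perfect. Exhaustive search would need only $O(r\ln N/\varepsilon)$ examples.

Reordering the two rules within each physical stage does not remove the exponential. Every subset of the physical stages supplies a sequence counted by $K$, so $K\ge2^r$.

### 4.2 The Original Algorithm

No decoys are needed to defeat the algorithm of [1].

**Proposition 7.** *Let $s\ge2$, and use the distribution of Section 3.1 with $\gamma=0$ as a finite weighted training set. Let $\mathcal H_i$ consist of the $K$ voters, their negations and the two constants. This set has margin $\theta^*$. Yet chained boosting with an exact base learner, in either its joint or its bottom-up form, has cost $1/V$ after any number of rounds.*

*Proof.* Suppose all scores are constant, as they are initially. The algorithm's weights, and hence its targets $z$, then depend only on the type. Each voter $h$ is independent of the type, so $E[zh]=E[z]E[h]$, with $|E[h]|<1$.

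If $E[z]\ne0$, the base learner returns a constant. If $E[z]=0$, every classifier has zero correlation with the targets and receives step size zero. In both cases the scores stay constant, and every constant chain costs $1/V$. $\square$

### 4.3 Branching Pipelines

A pipeline could also route units through a binary tree, with a class of base classifiers at each internal node and a verdict at each leaf. Call a node a *fork* if each of its two subtrees contains at least two verdicts. A tree without forks becomes a chain once its single-verdict subtrees are collapsed. With a fork, even margin one is not enough.

**Proposition 8.** *Suppose a tree has $s$ internal nodes, $V$ verdicts and a fork, and let $N\ge4$. For every $(n,q)$-booster there is a problem on which one base classifier per node achieves cost zero, while the booster's expected cost is at least $1/V-5sq/N$.*

*Proof.* Use constant decisions outside the fork and its subtrees, chosen so that every unit reaches the fork. In each of the two subtrees, fix two assignments of decisions that lead to different verdicts.

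Draw a uniform type $a$, which is again the only costly verdict. In each subtree, designate one of the two assignments whose verdict differs from $a$. Route the unit at the fork by a fair coin. The visited subtree uses its designated assignment, and the unvisited subtree uses its other assignment.

The cost is zero. Each subtree uses each assignment with probability $1/2$, whatever $a$ is, so each node's decision is independent of the type. The argument for Theorem 4(a) now applies with $m=1$. $\square$

## 5 Related Work

For a single vote, Freund [3] proved that order $\gamma^{-2}\ln(1/\varepsilon)$ calls are needed, and Larsen and Ritzert [4] determined the sample complexity. Boostability conditions are also known for multiclass losses [5] and for cost-sensitive and multi-objective losses [6]. Those conditions concern a weak learner for the final prediction. Here each stage has a weak learner for its own unobserved decision. We know of no earlier determination of the critical margin of a chain, or of the cost of boosting near it.

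Recent work on multi-stage training studies whether minimizing a surrogate loss yields an optimal rule. Laha et al. [7] prove inconsistency for broad families of convex losses. Liu et al. [8] give a consistent cascade loss with a tight calibration constant that is exponential in the number of stages. Theorem 4 does not depend on any choice of loss.

A one-sided detector is an intersection of halfspaces. Our opening example is a first-order instance of the obstruction that Minsky and Papert [9] found for the conjunction of two majorities. A two-sided detector at margin one is a decision list, for which Winnow is known to have a mistake bound of $2^{O(s)}\ln N$. Klivans and Servedio [10, 11] obtain stronger guarantees for both kinds of concept by using products of features. Such methods need more access to the features than Definition 2 provides.

Several of our tools are borrowed. Avoiding a costly exit is a Horn clause, and geometrically growing thresholds appear in Zwick's rounding for Horn formulas [12] and in the gap instances of Guruswami and Zhou [13]. Our update combines multiplicative weights for linear constraints [14] with logistic example weights [15]. Answering a booster with random classifiers is a standard device in lower bounds [3, 16].

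## 6 Conclusions

The risk bound of [1] holds at every positive margin, but a booster making $o(N)$ calls can exploit it in the worst case only above $1-2/K$. Above that point, the number of calls and the number of examples are both governed by $K/\gamma^2$, within the limits stated in Theorem 4. Early rejection keeps $K$ linear in the length of the pipeline. Two-sided decisions or arbitrary costs make it exponential, and a fork rules out boosting at every margin.

Our lower bounds use worst-case base classes, and a structured class may be easier. The critical margin is exact, but the bounds above it leave gaps polynomial in $s$. These gaps matter most for one-sided detectors, where $K$ is itself only $s+1$.

## References

[1] C. R. Shelton, W. Huie, and K. F. Kan. Chained boosting. In *NIPS*, 2006.

[2] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *COLT*, 1996.

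[3] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[4] K. G. Larsen and M. Ritzert. Optimal weak to strong learning. In *NeurIPS*, 2022.

[5] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *JMLR*, 14, 2013.

[6] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *COLT*, 2025.

[7] N. Laha, N. Chapagain, V. Cicherski, and A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.

[8] S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, and M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

[9] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[10] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 74, 2008.

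[11] A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 7, 2006.

[12] U. Zwick. Finding almost-satisfying assignments. In *STOC*, 1998.

[13] V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing*, 8:239–267, 2012.

[14] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[15] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48, 2002.

[16] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627, 2023.
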